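# The oracle property without a minimum signal condition: a sharp threshold in high-dimensional group selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Group-penalized estimators are usually justified by the oracle property, which is proved only when every active group is strong. For single variables the property is known to fail without such a condition. We determine when it holds uniformly, in the sense that one estimator is as accurate as least squares on the true groups, with probability tending to one, however weak these groups are. For $g$ groups of size $d$ there is a sharp threshold at $d=2\log g/(1-\log 2)\approx 6.52\log g$. For unequal sizes $d_j$, the threshold is $\sum_j(2/e)^{d_j/2}=1$. It is the same for every design with bounded sparse condition number, provided the number of active groups is subexponential in the smallest group size. Above the threshold, an information criterion lighter than AIC has the uniform oracle property. Below it, no estimator does. We also find the exact asymptotic minimax loss for general group sizes and, for equal sizes, the exact signal strength needed for consistent selection. The results extend to a class of generalized linear models that includes logistic regression.

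**Keywords** oracle property, group selection, information criterion, Hodges phenomenon, minimax constant, ultra-high dimensionality

**MSC(2020)** 62J07, 62J12, 62C20

## 1 Introduction

Covariates often come in groups, such as the levels of a factor or the basis functions of an additive component. Many penalties have been designed to select whole groups, beginning with the group LASSO [25]. Their usual benchmark is the oracle property of Fan and Li [8]: the estimator should do as well as one that knows the true model. Attaining it requires a good tuning parameter, which can be chosen by an information criterion (see [5, 9, 13]). Li et al. [18] extended the criterion ERIC of [13] to group penalties and allowed the group sizes to diverge. They studied selection consistency and the oracle property under a lower bound on every nonzero group.

Such lower bounds are the main weakness of the theory. Leeb and Pötscher [16] showed that in fixed dimension every estimator with the oracle property behaves like Hodges' estimator, its maximal scaled risk being unbounded. Yang [24] showed that the consistency of BIC cannot be combined with the minimax rate of AIC. With $p$ orthogonal variables, any estimator loses a factor of about $2\log p$ against the oracle at some parameter (see [6, 10]). The diverging groups of [18] raise a question that these results leave open. A large group is easier to detect than to estimate, so a group that is missed may not have been worth estimating. Can the oracle property then hold with no signal condition, and how large must the groups be?

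For $s$ active groups of size $d$ among $g$, the minimax rate $s\{d+\log(g/s)\}$ is known up to constants (see [12, 19]). Penalization and aggregation bounds for arbitrary designs (see [1, 17, 20]) exceed the oracle risk $sd$ by a remainder of order at least $s\log(g/s)$. Recently, Zhang et al. [28] obtained both consistency and risk bounds under strong correlation, with an additional factor $\log n$ on $sd$. Exact minimax constants are known for single variables or bounded groups under orthogonal or isotropic Gaussian designs (see [2, 22]). In the sequence model, Cai [4] calibrated block thresholds by the chi-square rate function that we use below, and Donoho et al. [7] showed that the minimax risk approaches the oracle risk for long blocks. Conditions for exact group recovery in sequence models are given in [3, 14]. The consistency of AIC in a related multivariate setting was observed in [23]. To our knowledge, neither a sharp threshold for the uniform oracle property nor exact constants for growing groups have been established for correlated designs.

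In this paper, we show that one number $\rho_1$, computed from the group sizes alone, answers these questions. The uniform oracle property is attainable when $\rho_1<1$ and unattainable when $\rho_1>1$. The best possible worst-case ratio to the oracle loss is $\max(1,\rho_1)$, with an explicit correction when many groups are active. For equal sizes, $\rho_1$ is also the signal per coefficient needed for consistent selection. A criterion that charges slightly more than $1+\rho_1$ per coefficient attains all three limits. The main tool is a covering lemma (Lemma A.1). It shows that very few of the competing models can interact with the signal, which is why the correlations do not enter the constants.

Section 2 defines the property and the criterion. Section 3 states the results for linear models, including a polynomial-time procedure, and Section 4 treats generalized linear models. Section 5 discusses the limitations. All proofs are in Appendix A.

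## 2 Group-penalized information criteria

### 2.1 The uniform oracle property

Let
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X=(X_1,\dots,X_g)$ is deterministic, $g\ge2$, and $X_j$ has $d_j$ columns. All quantities may depend on $n$, and limits are taken as $n\to\infty$. We take $\sigma$ as known (see Remark 3.6).

For a model $\alpha\subset\{1,\dots,g\}$, put $d_\alpha=\sum_{j\in\alpha}d_j$. Let $P_\alpha$ be the projection onto the column space $V_\alpha$ of $X_\alpha$, and let $\tilde\beta_\alpha$ be the least squares estimator in that model. The true model is $\alpha_0=\{j:\beta_j\ne0\}$, and $\Theta_s=\{\beta:|\alpha_0|\le s\}$. The loss is
$$L(\hat\beta)=\|X(\hat\beta-\beta)\|^2/\sigma^2 .$$
Thus the oracle loss $L(\tilde\beta_{\alpha_0})$ is chi-square with $d_{\alpha_0}$ degrees of freedom.

**Definition 2.1.** An estimator $\hat\beta$ has the *uniform oracle property* on $\Theta_s$ if
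$$\inf_{\beta\in\Theta_s}\mathrm P\{L(\hat\beta)\le L(\tilde\beta_{\alpha_0})\}\to1 .$$

The definition allows no multiplicative constant, no remainder and no restriction on the nonzero coefficients.

### 2.2 The critical penalty

For $a>0$, define
$$\mathrm{GIC}_a(\alpha)=\|y-P_\alpha y\|^2/\sigma^2+(1+a)d_\alpha. \tag{2.1}$$
Let $\hat\alpha$ minimize (2.1) subject to $d_\alpha\le K$, and put $\hat\beta_a=\tilde\beta_{\hat\alpha}$. The choice $a=1$ gives AIC, and $1+a=\log n$ gives BIC.

Let $\psi(u)=\{u-\log(1+u)\}/2$. For $1\le s<g$, define $\rho_s>0$ and $x_s$ by
$$\sum_{j=1}^g\exp\{-d_j\psi(\rho_s)\}=s,\qquad x_s=d_{\min}\psi(\rho_s), \tag{2.2}$$
where $d_{\min}$ and $d_{\max}$ denote the extreme group sizes. Then
$$\rho_1<1\quad\Longleftrightarrow\quad\sum_{j=1}^g(2/e)^{d_j/2}<1 .$$
If all groups have size $d$, then $x_s=\log(g/s)$ and
$$\rho_s-\log(1+\rho_s)=\frac{2\log(g/s)}{d}.$$
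In this case $\rho_1<1$ means $d>2\log g/(1-\log2)$.

## 3 Sharp thresholds

The following conditions are assumed throughout.

**Condition 1.** There are constants $0<c_1\le c_2<\infty$ such that the eigenvalues of $X_\alpha^{\mathrm T}X_\alpha/n$ lie in $[c_1,c_2]$ whenever $d_\alpha\le M$. We write $\kappa=c_2/c_1$.

**Condition 2.** $s\ge1$, $sd_{\max}\le K$ and $K/M\to0$.

**Remark 3.1.** Condition 1 is the sparse Riesz condition [26], and it corresponds to the eigenvalue part of Condition 3 in [18]. The constant $\kappa$ may be arbitrarily large, and no irrepresentable condition is imposed. The number of covariates may far exceed $n$. If the full Gram matrix is well conditioned, one can take $M=\infty$ and $s=g$, so that $\Theta_s$ is the whole parameter space.

### 3.1 The threshold for the uniform oracle property

**Theorem 3.2.** (a) *Suppose that $\limsup\rho_1<1$ and $\log(2s)=o(d_{\min})$. Fix $a$ with $\limsup\rho_1<a<1$. Then, with probability tending to one uniformly over $\Theta_s$,*
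$$L(\hat\beta_a)\le L(\tilde\beta_{\alpha_0})-\frac{1-a}{8\kappa}\,d_{\hat\alpha\triangle\alpha_0}. \tag{3.1}$$
*In particular, $\hat\beta_a$ has the uniform oracle property. If also $\log K=o(d_{\min})$, then*
$$\sup_{\beta\in\Theta_s}\{\mathrm EL(\hat\beta_a)-d_{\alpha_0}\}\le o(1). \tag{3.2}$$

(b) *Suppose that $\liminf\rho_1>1$ and $x_1\to\infty$. Then there is $c>0$ such that every estimator satisfies*
$$\sup_{\beta\in\Theta_1}\mathrm P\{L(\hat\beta)>(1+c)L(\tilde\beta_{\alpha_0})\}\to1 .$$

By (3.1), the criterion either finds the true model or returns a fit strictly better than that of the oracle. The condition on $s$ is automatic when $d_{\min}$ grows like a power of $n$, as in [18] with diverging groups.

**Remark 3.3.** A penalty heavier than AIC does not have this property. Take an orthogonal design and one active group of size $d\to\infty$ with $\|X\beta\|^2=\tau d\sigma^2$, where $1<\tau<a$. This group is dropped with probability tending to one, and the loss is then at least $\tau d$. For BIC, the ratio to the oracle loss is therefore of order $\log n$ at some parameters. The charge per coefficient in ERIC also diverges under the conditions of [18].

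Condition 1 cannot be dropped. Let $V_j=U\oplus\mathrm{span}(e_j)$, where $\dim U=d-1$ and the $e_j$ are orthonormal and orthogonal to $U$. With one active group, the problem splits into two independent ones, and its minimax risk is at least $d-1+(2-o(1))\log g$. Hence no bound valid for all designs can yield (3.2).

### 3.2 The exact cost of not knowing the groups

**Theorem 3.4.** *Suppose that $s<g$ and $x_s\to\infty$, and fix $\eta\in(0,1)$.*

(a) *If $a/\rho_s\to1+\eta$, then*
$$\inf_{\beta\in\Theta_s}\mathrm P\{L(\hat\beta_a)\le(1+2\eta)\max(1,\rho_s)\max(d_{\alpha_0},sd_{\min})\}\to1 .$$

(b) *Every estimator satisfies*
$$\sup_{\beta:\,|\alpha_0|=s}\mathrm P\{L(\hat\beta)\ge(1-\eta)\max(1,\rho_s)\,d_{\alpha_0}\}\to1 .$$

For equal sizes and $s=o(g)$, the minimax loss in probability is thus
$$(1+o(1))\,sd\max(1,\rho_s)$$
for each design satisfying Conditions 1–2. For $d=1$ this is $2s\log(g/s)$, the constant obtained in [22] for isotropic Gaussian designs. As $d$ increases, the factor $\max(1,\rho_s)$ decreases. It reaches one at $d=2\log(g/s)/(1-\log2)$ and stays there.

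### 3.3 Selection consistency

We measure the signal by the loss of fit per coefficient saved:
$$\Delta(\beta)=\min_{\alpha:\,d_\alpha<d_{\alpha_0}}\frac{\|(I-P_\alpha)X\beta\|^2}{\sigma^2(d_{\alpha_0}-d_\alpha)},\qquad \Delta(0)=\infty .$$
Condition 1 gives $\Delta(\beta)\ge nc_1\min_{j\in\alpha_0}\|\beta_j\|^2/(\sigma^2d_j)$. Thus Condition 4 of [18] forces $\Delta(\beta)$ to be at least of order $n$.

**Theorem 3.5.** *Suppose that $\log(2s)=o(x_1)$, and fix $\eta\in(0,1)$.*

(a) *If $a=(1+\eta)\rho_1$, then $\mathrm P(\hat\alpha=\alpha_0)\to1$ uniformly over $\beta\in\Theta_s$ with $\Delta(\beta)\ge(1+2\eta)\rho_1$.*

(b) *For every selector there is a sequence of parameters with one active group $j$ and $\|X\beta\|^2\ge(1-\eta)\rho_1d_j\sigma^2$ along which the probability of correct selection tends to zero. For equal group sizes, these parameters satisfy $\Delta(\beta)\ge(1-\eta)\rho_1$.*

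For equal sizes, the critical signal per group is therefore $d\rho_1$. It is asymptotic to $2\log g$ when $d=o(\log g)$, and to $2\sqrt{d\log g}$ when $\log g=o(d)$.

**Remark 3.6.** Under Theorem 3.5(a), $\alpha_0$ is the unique minimizer of (2.1) with probability tending to one. Hence (2.1) consistently tunes the adaptive group LASSO, group SCAD or group MCP whenever the path contains $\alpha_0$.

If $\log(2s)=o(x_1)$, then (2.2) gives $\rho_s/\rho_1\to1$. The choice $a=(1+\eta)\rho_1$ then also serves in Theorem 3.4, without knowledge of the number of active groups.

The upper bounds in probability remain valid if $\sigma^2$ is replaced by an estimator with $\hat\sigma^2/\sigma^2=1+o_p\{a/(1+a)\}$ uniformly in $\beta$. This follows because Lemma A.2 covers approximate minimizers.

### 3.4 A polynomial-time procedure

Minimizing (2.1) is a combinatorial problem. If the groups are larger by a constant factor, a stepwise search in the spirit of [27] suffices. Put
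$$T_j(\alpha)=\frac{\|(P_{\alpha\cup\{j\}}-P_{\alpha\setminus\{j\}})y\|^2}{\sigma^2d_j}-1 .$$
Given $u_0\in(0,1)$, start from $\alpha=\emptyset$ and the smallest level $u=2^iu_0^2$, $i\ge0$, with $u\ge\|y\|^2/\sigma^2$.

1. Add a group $j\notin\alpha$ with $T_j(\alpha)>2u$, or delete a group $j\in\alpha$ with $T_j(\alpha)<u$. Repeat until no such move exists.
2. If $u>u_0^2$, halve $u$ and return to Step 1.
3. Output $\alpha'=\{j\in\alpha:T_j(\alpha)\ge u_0\}$.

**Theorem 3.7.** *There are $u_0,\rho_*>0$, depending only on $\kappa$, with the following property. If $\rho_1\le\rho_*$ and $d_{\min}\to\infty$, then with probability tending to one uniformly over $\Theta_s$, the procedure stops after $O\{K\log(2+\|y\|^2/\sigma^2)\}$ moves and $L(\tilde\beta_{\alpha'})\le L(\tilde\beta_{\alpha_0})$. On the same event, $\alpha'=\alpha_0$ if $\Delta(\beta)\ge1$.*

## 4 Generalized linear models

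Now let the $y_i$ be independent with densities proportional to $\exp\{y_i\vartheta_i-b(\vartheta_i)\}$ with respect to a fixed measure, where $\vartheta=X\beta$. Let $\ell$ be the log-likelihood. Replace (2.1) by
$$-2\sup\{\ell(\gamma):\gamma_j=0\text{ for }j\notin\alpha\}+(1+a)d_\alpha ,$$
and let $\tilde\beta_\alpha$ be the maximum likelihood estimator, set to zero if it does not exist. The loss $L(\hat\beta)$ is twice the Kullback–Leibler divergence $\mathrm{KL}(\mathrm P_\beta\,\|\,\mathrm P_{\hat\beta})$. In $\Delta(\beta)$ and in Theorem 3.5(b), replace $X/\sigma$ by $W^{1/2}X$, where $W=\mathrm{diag}\{b''(\vartheta_i)\}$.

**Condition 3.** The entries of $X$ are uniformly bounded. For a constant $0<c_0<b''(0)$, we have $b''\le1/c_0$ and $|b'''|\le1/c_0$ on $\mathbb R$. The set $\Theta_s$ is restricted to parameters with $\min_ib''(\vartheta_i)\ge c_0$.

**Condition 4.** $K^4(1+\rho)^3=o\{nd_{\min}^2\psi(\rho)^2\}$. Here $\rho=1$ for Theorem 3.2(a), $\rho=\rho_s$ for Theorem 3.4, and $\rho=\rho_1$ for Theorems 3.2(b) and 3.5.

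The lower bound on $b''$ is needed only at the true parameter, so logistic regression with bounded true linear predictors is covered. For equal sizes, $K=sd$ and $\rho$ of order one, Condition 4 reads $s^4d^2=o(n)$.

**Theorem 4.1.** *Under Conditions* 1–4*, Theorems* 3.2, 3.4 *and* 3.5*, with the exception of* (3.2)*, hold for the generalized linear model.*

## 5 Discussion

The objection of [16] to the oracle property has a precise range of validity for prediction loss. It applies to groups smaller than about $6.52\log g$ and disappears for larger groups. In the latter case, one criterion is consistent under weak signals and is uniformly as accurate as the oracle. Its charge per coefficient lies between $1+\rho_1$ and $2$, so it does not diverge.

The results have several limitations. They concern the overall fit and do not justify confidence intervals for single coefficients after selection. Theorem 3.7 does not reach the sharp threshold, and we do not know whether a polynomial-time method can do so for every $\kappa$. When $d\asymp\log g$ and $s$ is a power of $g$, Theorem 3.4 gives the exact minimax constant, but the exact threshold for Definition 2.1 remains open. Poisson regression is not covered by Condition 3.

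## Appendix A

We take $\sigma=1$ and write $\theta=X\beta$, $r_\alpha=(I-P_\alpha)\theta$ and $\mathrm{RSS}(\alpha)=\|y-P_\alpha y\|^2$. Then
$$\mathrm{RSS}(\alpha)=\|r_\alpha\|^2+2\langle\varepsilon,r_\alpha\rangle+\|\varepsilon\|^2-\|P_\alpha\varepsilon\|^2,\qquad L(\tilde\beta_\alpha)=\|r_\alpha\|^2+\|P_\alpha\varepsilon\|^2. \tag{A.1}$$

### Appendix A.1 Preliminaries

If $d_\alpha\le M$, both $\|P_\alpha v\|^2$ and $\sum_{j\in\alpha}\|P_jv\|^2$ lie between $\|X_\alpha^{\mathrm T}v\|^2/(nc_2)$ and $\|X_\alpha^{\mathrm T}v\|^2/(nc_1)$. Hence
$$\kappa^{-1}\|P_\alpha v\|^2\le\sum_{j\in\alpha}\|P_jv\|^2\le\kappa\|P_\alpha v\|^2. \tag{A.2}$$
If $d_{\alpha\cup\alpha_0}\le M$, then
$$\|r_{\alpha\cap\alpha_0}\|^2\le nc_2\|\beta_{\alpha_0\setminus\alpha}\|^2\le\kappa\|r_\alpha\|^2. \tag{A.3}$$
Since $\psi'(u)=u/\{2(1+u)\}$, the function $\psi$ is convex and
$$\frac{u^2}{4(1+u)}\le\psi(u)\le\min\Big\{\frac{u^2}4,\frac{u^2}{2(1+u)}\Big\}. \tag{A.4}$$
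In particular, $\psi(u)+\sqrt{\psi(u)}\le u\le4\psi(u)+2\sqrt{\psi(u)}$.

Suppose that $\varepsilon$ has independent, centered, sub-Gaussian coordinates of unit variance. For a fixed vector $v$, a fixed symmetric matrix $\Pi$ and $z>0$, each of the bounds
$$|\langle\varepsilon,v\rangle|\le C\|v\|\sqrt z,\qquad|\varepsilon^{\mathrm T}\Pi\varepsilon-\mathrm{tr}\,\Pi|\le C(\|\Pi\|_F\sqrt z+\|\Pi\|_{\rm op}z) \tag{A.5}$$
fails with probability at most $2e^{-z}$. The constant depends only on the sub-Gaussian norm. The second bound is the Hanson–Wright inequality [21].

For an orthogonal projection $Q$ of rank $D$ and $U\sim N(0,\tau Q)$, direct integration gives
$$G_\tau(Q,v):=\mathrm Ee^{\langle U,v\rangle-\|U\|^2/2}=\exp\Big[D\psi(\tau)+\frac{\tau\{\|Qv\|^2-(1+\tau)D\}}{2(1+\tau)}\Big]. \tag{A.6}$$
For Gaussian noise, $\mathrm EG_\rho(Q,\varepsilon)=1$. Markov's inequality and (A.4) then give, for $w\ge0$,
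$$\mathrm P\{\|Q\varepsilon\|^2>(1+\rho)D+\rho w\}\le e^{-\psi(\rho)(D+w)}. \tag{A.7}$$

### Appendix A.2 The covering lemma

Every model contains a core that captures nearly all the signal captured by the model. The number of possible cores has a bound that does not involve $g$. The proof combines an energy increment argument, as in [11], with a counting device reminiscent of [15].

**Lemma A.1.** *Let $R$ be a positive integer, let $h>0$, and let $A$ be a model with $d_A+(R+1)h+d_{\max}\le M$. There is a deterministic family $\mathcal C(A,h)$, containing $A$ and having at most $2^{R^2h/d_{\min}}$ members, with the following property. For each $\alpha\supset A$ with $d_{\alpha\setminus A}\le h$, some $B\in\mathcal C(A,h)$ satisfies $A\subset B\subset\alpha$ and*
$$\|(P_\alpha-P_B)\theta\|^2\le2\kappa^2\|r_A\|^2/R .$$

*Proof.* For $B\supset A$, let
$$H(B)=\{j:\|P_jr_B\|^2>\kappa d_j\|r_A\|^2/(Rh)\}.$$
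We claim that $d_{H(B)}<Rh$. Otherwise $H(B)$ has a subset $H'$ with $Rh\le d_{H'}\le Rh+d_{\max}$. For this subset, $\sum_{j\in H'}\|P_jr_B\|^2>\kappa\|r_A\|^2\ge\kappa\|r_B\|^2$, contradicting (A.2). Thus $|H(B)|\le Rh/d_{\min}$.

Let $\mathcal C(A,h)$ consist of the sets obtained from $A$ in $R$ steps, where each step adds to the current set $B$ a possibly empty subset of $H(B)$. This family satisfies the stated bound on its size.

Given $\alpha$, put $B_0=A$ and $B_{i+1}=B_i\cup(\alpha\cap H(B_i))$. The numbers $\|(P_{B_{i+1}}-P_{B_i})\theta\|^2$ sum to at most $\|r_A\|^2$. Hence one of them, with $i<R$, is at most $\|r_A\|^2/R$. Take $B=B_i$. By (A.2),
$$\sum_{j\in\alpha\cap H(B)}\|P_jr_B\|^2\le\kappa\|P_{B_{i+1}}r_B\|^2\le\kappa\|r_A\|^2/R .$$
For $j\in A$ we have $P_jr_B=0$. The remaining groups of $\alpha$ lie outside $H(B)$ and have total dimension at most $h$, so they contribute at most $\kappa\|r_A\|^2/R$. Since $(P_\alpha-P_B)\theta=P_\alpha r_B$, the left inequality in (A.2) completes the proof. □

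### Appendix A.3 The main estimate

**Lemma A.2.** *Let $\rho>0$ and $1\le N\le s$, and write $\psi=\psi(\rho)$. Suppose that*
$$\sum_je^{-\psi d_j}\le N,\qquad x:=\psi d_{\min}\to\infty,\qquad a/\rho\to1+\eta$$
*for some $\eta>0$. There are $C,\delta_0>0$, depending only on $\kappa$ and $\eta$, such that the following holds for each fixed $\delta\in(0,\delta_0)$, all large $n$ and all $\beta\in\Theta_s$. With probability at least $1-e^{-\delta x/2}$, every model $\hat\alpha$ with $d_{\hat\alpha}\le K$ and*
$$\mathrm{GIC}_a(\hat\alpha)\le\mathrm{GIC}_a(\alpha)+\delta\rho\,d_{\hat\alpha\triangle\alpha}\quad\text{whenever }d_\alpha\le K \tag{A.8}$$
*satisfies*
$$m\le(2\kappa-1)\hat q+C\sqrt\delta\,h_*, \tag{A.9}$$
$$\|r_{\hat\alpha}\|^2\le a\hat q+C\sqrt\delta\,\rho h_*, \tag{A.10}$$
$$L(\tilde\beta_{\hat\alpha})-L(\tilde\beta_{\alpha_0})\le(a-1)\hat q+C\sqrt\delta\,(1+\rho)h_*. \tag{A.11}$$
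*Here $m=d_{\hat\alpha\triangle\alpha_0}$, $\hat q=d_{\alpha_0}-d_{\hat\alpha}$, $h_*=\max(m,h_0)$ and*
$$h_0=\max\{d_{\min},\,(N+se^{-\delta x})/(\delta\psi)\}.$$

*Proof.* The constants in $O(\cdot)$ depend only on $\kappa$ and $\eta$. For large $n$, we have $h_0\le sd_{\min}\le K$.

*Step 1: counting.* Put $R=\lceil2\kappa^3/\delta\rceil$, and consider the values $h=2^ih_0\le4K$, $i\ge0$. The number of sets $A\subset\alpha_0$ with $d_{\alpha_0\setminus A}\le h$ is at most
$$e^{\delta\psi h}\prod_{j\in\alpha_0}(1+e^{-\delta\psi d_j})\le\exp(\delta\psi h+se^{-\delta x})\le e^{2\delta\psi h}.$$
By Condition 2, Lemma A.1 applies to each such $A$ for large $n$. Let $\mathcal C_h$ collect, over these $A$, all $B\in\mathcal C(A,h)$ with $B\cap\alpha_0=A$, $d_{B\triangle\alpha_0}\le h$ and $d_B\le K$. Since $R^2h/d_{\min}=R^2\psi h/x\le\delta\psi h$ for large $n$,
$$|\mathcal C_h|\le e^{3\delta\psi h}.$$
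Moreover, summing over all models $F$,
$$\sum_Fe^{-\psi d_F}\le e^N\le e^{\delta\psi h}.$$

*Step 2: the noise.* Let $B\in\mathcal C_h$ and $A=B\cap\alpha_0$. Apply (A.5) with $z=4\delta\psi h$ to $P_B-P_A$, $P_{\alpha_0}-P_A$ and $r_B$. Since $\psi+\sqrt\psi\le\rho$, this gives
$$\begin{aligned}\|P_{\alpha_0}\varepsilon\|^2-\|P_B\varepsilon\|^2&=d_{\alpha_0}-d_B+O(\sqrt\delta\rho h),\\ \langle\varepsilon,r_B\rangle&=O\{\sqrt\delta(\|r_B\|^2+\rho h)\}.\end{aligned} \tag{A.12}$$
Next let $F$ be disjoint from $B$, with $d_F\le h$ and $d_{B\cup F}\le K$, and put $Q=P_{B\cup F}-P_B$. By (A.7), and (A.5) with $z=6\psi h$,
$$\|Q\varepsilon\|^2\le(1+\rho)d_F+5\delta\rho h,\qquad\langle\varepsilon,Q\theta\rangle=O(\|Q\theta\|\sqrt{\rho h}), \tag{A.13}$$
except with probability $3e^{-\psi(d_F+5\delta h)}$. By Step 1, the bounds (A.12) and (A.13) hold for all $h$, $B$ and $F$, except with probability
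$$\sum_h9e^{-\delta\psi h}\le18e^{-\delta x}\le e^{-\delta x/2}.$$
We work on this event.

*Step 3: three comparisons.* Take the smallest $h=2^ih_0\ge m$, so that $h\le2h_*$ and $h\le4K$. Put $A=\hat\alpha\cap\alpha_0$, and let $B$ be the core of $\hat\alpha$ given by Lemma A.1. Both $A$ and $B$ belong to $\mathcal C_h$. Write
$$\omega=\|r_B\|^2,\quad k=d_{\alpha_0\setminus A},\quad f_1=d_{B\setminus A},\quad f_2=d_{\hat\alpha\setminus B},\quad q=k-f_1,$$
and set $E=\sqrt\delta(\omega+\rho h)$ and $Q=P_{\hat\alpha}-P_B$. By (A.3), $\|r_A\|^2\le\kappa\omega$, and therefore $\|Q\theta\|^2\le\delta\omega$. From (A.1), (A.12) and (A.13),
$$\begin{aligned}\mathrm{RSS}(B)-\mathrm{RSS}(\alpha_0)&=\omega+q+O(E),\\ \mathrm{RSS}(A)-\mathrm{RSS}(\alpha_0)&\le\kappa\omega+k+O(E),\\ \mathrm{RSS}(B)-\mathrm{RSS}(\hat\alpha)=\|Qy\|^2&\le(1+\rho)f_2+O(E).\end{aligned}$$
We apply (A.8) with $\alpha=B$, $\alpha_0$ and $A$. In each case the tolerance is at most $\delta\rho h\le E$.

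The comparison with $B$ gives $(1+a)f_2\le(1+\rho)f_2+O(E)$. Hence $\rho f_2=O(E)$.

The comparison with $\alpha_0$ gives
$$\omega+q-(1+\rho)f_2\le(1+a)(q-f_2)+O(E),$$
so $\omega\le aq+O(E)$. Since $q\le h$, for small $\delta_0$ we obtain $\omega=O(\rho h)$. Consequently,
$$E=O(\sqrt\delta\rho h),\qquad f_2=O(\sqrt\delta h),\qquad\hat q=q-f_2=q+O(\sqrt\delta h).$$
As $\|r_{\hat\alpha}\|^2\le\omega$, this proves (A.10).

The comparison with $A$ gives
$$(1+a)(f_1+f_2)\le(\kappa-1)\omega+f_1+(1+\rho)f_2+O(E).$$
Hence $af_1\le(\kappa-1)aq+O(E)$, that is, $f_1\le(\kappa-1)q+O(\sqrt\delta h)$. Since $m=q+2f_1+f_2$, (A.9) follows.

Finally, by (A.1),
$$\begin{aligned}L(\tilde\beta_{\hat\alpha})-L(\tilde\beta_{\alpha_0})&\le\omega+\|Q\varepsilon\|^2+\|P_B\varepsilon\|^2-\|P_{\alpha_0}\varepsilon\|^2\\&\le aq+(1+\rho)f_2-q+O(E),\end{aligned}$$
which gives (A.11). □

### Appendix A.4 Proofs of the upper bounSuppose first that $N=1$ and $\log(2s)=o(x)$. Then $h_0=d_{\min}$ for large $n$. If $\hat\alpha\ne\alpha_0$, we have $h_*=m$, and (A.9) with small $\delta$ yields
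$$\hat q\ge m/(4\kappa)>0. \tag{A.14}$$

*Proof of Theorem* 3.2(a). Apply Lemma A.2 with $N=1$ and a constant $\rho$ such that $\limsup\rho_1<\rho<a$. If $\hat\alpha=\alpha_0$, then (3.1) is an equality. Otherwise (A.11) and (A.14) bound the excess loss by
$$-(1-a)m/(4\kappa)+2C\sqrt\delta\,m .$$
A small fixed $\delta$ gives (3.1), outside an event of probability at most $e^{-cd_{\min}}$ for some $c>0$.

For (3.2), let $Z=\max_{d_\alpha\le2K}\|P_\alpha\varepsilon\|^2$. By (A.7),
$$\mathrm P(Z>4K+\rho w)\le\sum_\alpha e^{-\psi(\rho)(d_\alpha+w)}\le e^{1-\psi(\rho)w},$$
so $\mathrm EZ^2=O(K^2)$. Minimality gives $\mathrm{RSS}(\hat\alpha)\le\|\varepsilon\|^2+2K$. Thus $L=L(\hat\beta_a)$ satisfies $L\le2\sqrt{LZ}+2K$, and hence $L\le4Z+4K$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(Ke^{-cd_{\min}/2})=o(1)$ to the risk. □

*Proof of Theorem* 3.5(a). Take $\rho=\rho_1$ and $N=1$. If $\hat\alpha\ne\alpha_0$, then (A.10) and (A.14) give
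$$\Delta(\beta)\le\|r_{\hat\alpha}\|^2/\hat q\le a+4\kappa C\sqrt\delta\,\rho_1 .$$
For small $\delta$ this is less than $(1+2\eta)\rho_1$, contrary to the assumption. □

*Proof of Theorem* 3.4(a). Take $\rho=\rho_s$ and $N=s$, and put $D=\max(d_{\alpha_0},sd_{\min})$. Then $h_0\le D$ and $\hat q\le D$. By (A.9), $h_*\le4\kappa D$ and $\hat q\ge-C\sqrt\delta h_*$. Thus (A.11) bounds the excess loss by
$$(a-1)_+D+O\{\sqrt\delta(1+\rho)D\}.$$
Since $\rho^2D\ge4x_s\to\infty$, Chebyshev's inequality gives
$$L(\tilde\beta_{\alpha_0})\le D+o_p(\rho D). \tag{A.15}$$
Add the two bounds and choose $\delta$ small. □

### Appendix A.5 Proofs of the lower bounds

We construct a prior under which the active groups cannot be placed on short lists. We then show that a good estimator would produce such lists.

Put $\rho=\rho_s$, $\psi=\psi(\rho)$ and $\tau=(1-\gamma)\rho$, with $\gamma\in(0,1)$ fixed. By (2.2) and $\sum_{i\ge2}i^{-2}<1$, there is an integer $i\ge\lfloor x_s\rfloor$ such that at least $se^i/i^2$ groups satisfy $i\le\psi d_j<i+1$. From these groups, form $s$ disjoint blocks of $N_0=\lfloor e^i/i^2\rfloor$ groups each. With $\bar d=i/\psi$, all their sizes lie in $[\bar d,2\bar d]$.

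Independently for $l=1,\dots,s$, draw $J_l$ uniformly from block $l$. Then draw $\theta_l$ uniformly from the sphere $\{v\in V_{J_l}:\|v\|^2=\tau d_{J_l}\}$, and set $\theta=\sum_l\theta_l$. The probabilities below include this prior.

**Lemma A.3.** *Let $S_l$ be any data-dependent subset of block $l$ whose size is bounded by a constant. Then $\mathrm P(J_l\in S_l)\to0$, uniformly in $l$ and in the choice of $S_l$.*

*Proof.* Condition on the other blocks, and put $v=y-\sum_{l'\ne l}\theta_{l'}$. Let $\mathcal L_j$ be the likelihood ratio of the law of $v$ given $J_l=j$ with respect to $N(0,I_n)$. If $|S_l|\le R'$, a change of measure gives
$$\mathrm P(J_l\in S_l)\le\mathrm P\{\mathcal L_{J_l}>e^{(1-\gamma/2)i}\}+R'e^{(1-\gamma/2)i}/N_0 .$$
The last term tends to zero because $i\to\infty$.

The mean of $e^{\langle u,v\rangle}$ over a centered sphere in $V_j$ increases with its radius. Restricting the expectation in (A.6) to $\tau d_j\le\|U\|^2\le\tau d_j+1$ therefore gives
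$$G_\tau(P_j,v)\ge e^{-1/2}\mathcal L_j\,\mathrm P(d_j\le\chi^2_{d_j}\le d_j+1/\tau).$$
By Stirling's formula, the $\chi^2_d$ density is at least $c/\sqrt d$ on $[d,d+\sqrt d]$. Also $\tau\sqrt{d_j}=O(i)$ by (A.4). Hence $\mathcal L_j\le Ci\,G_\tau(P_j,v)$.

Given $J_l=j$, the variable $\|P_jv\|^2$ has mean $(1+\tau)d_j$ and variance at most $4(1+\tau)d_j$. By (A.4) and (A.6), $\log G_\tau(P_j,v)$ has variance $O(i)$. By convexity of $\psi(\cdot)$, its mean is $d_j\psi(\tau)\le(1-\gamma)(i+1)$. Chebyshev's inequality completes the proof. □

*Proof of Theorem* 3.5(b). Apply Lemma A.3 with $s=1$ and $\gamma=\eta/2$. Let the list be the selected model if it is a singleton in the block, and empty otherwise. □

*Proof of Theorem* 3.4(b). By passing to subsequences, we may treat the cases $\rho_s\ge1$ and $\rho_s<1$ separately.

Let $\rho_s\ge1$, and fix a large integer $R$. By (A.2), for every unit vector $v$ and every integer $1\le t\le Rs$,
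$$|\{j:\|P_jv\|^2>\kappa/t\}|<t. \tag{A.16}$$
Taking $t=R$, we obtain for $l\ne l'$
$$\mathrm E\langle\theta_l,\theta_{l'}\rangle^2\le(2\tau\bar d)^2(\kappa/R+R/N_0).$$
As $R$ is arbitrary, the left side is $o(\tau^2\bar d^2)$. By independence and symmetry, the inner products for distinct unordered pairs are centered and uncorrelated. Hence
$$\|\theta\|^2=(1+o_p(1))\tau d_{\alpha_0}. \tag{A.17}$$

Let $\hat v$ be a unit vector whose span contains $X\hat\beta$, and put
$$H=\{j:\|P_j\hat v\|^2>\kappa/(Rs)\}.$$
By (A.16), $|H|<Rs$, so fewer than $s/R$ blocks contain more than $R^2$ members of $H$. Let $S_l$ be empty for these blocks, and let it be the intersection of $H$ with block $l$ for the others. By Lemma A.3 and Markov's inequality, $|\{l:J_l\in H\}|\le2s/R$ with probability tending to one. On this event, (A.2) and the Cauchy–Schwarz inequality give
$$|\langle\hat v,\theta\rangle|\le\sqrt{2\tau\bar d}\,\sum_l\|P_{J_l}\hat v\|\le\sqrt{2\tau\bar d}\,\big(\sqrt{2\kappa s/R}+\sqrt{\kappa s/R}\big).$$
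Together with (A.17), this yields
$$L(\hat\beta)\ge\|\theta\|^2-\langle\hat v,\theta\rangle^2\ge\{1-12\kappa/R-o_p(1)\}\tau d_{\alpha_0}.$$
Choose $\gamma$ small and $R$ large, and bound the prior average by the supremum.

Now let $\rho_s<1$, so that $d_{\min}\to\infty$. Fix a model $\alpha$ with $s$ groups, and put $D=d_\alpha$ and $\tau=2/\eta$. Draw $\theta$ from $N(0,\tau P_\alpha)$ conditioned on $\|\theta\|^2\le2\tau D$. The posterior is
$$N\Big(\frac{\tau}{1+\tau}P_\alpha y,\ \frac{\tau}{1+\tau}P_\alpha\Big)$$
conditioned on the same event. Since $\|P_\alpha y\|^2=(1+\tau+o_p(1))D$, the conditioning event has mass at least $1/2$ under this normal law, with probability tending to one. By Anderson's inequality, every ball of squared radius $(1-\eta)D$ then has posterior mass at most
$$2\,\mathrm P\{\chi^2_D\le(1-\eta/2)D\}\le2e^{-cD}.$$
This proves the claim. □

*Proof of Theorem* 3.2(b). Combine Theorem 3.4(b) for $s=1$ with (A.15), and take $\eta$ small. □

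### Appendix A.6 Proof of Theorem 3.7

Here constants depend only on $\kappa$. For $S\subset\alpha$ or $S\cap\alpha=\emptyset$, put
$$\Pi=\sum_{j\in S}(P_{\alpha\cup\{j\}}-P_{\alpha\setminus\{j\}}),\qquad\Pi^*=P_{\alpha\cup S}-P_{\alpha\setminus S}.$$
If $d_{\alpha\cup S}\le M$, then $\kappa^{-1}\Pi^*\preceq\Pi\preceq\kappa\Pi^*$. For $S\cap\alpha=\emptyset$, this is (A.2) for the design $(I-P_\alpha)X_S$, whose Gram matrix is a Schur complement and obeys the same eigenvalue bounds. For $S\subset\alpha$ and $P_\alpha v=X_\alpha\gamma$, both quadratic forms in $v$ lie between $nc_1\|\gamma_S\|^2$ and $nc_2\|\gamma_S\|^2$.

Put $h=d_{\alpha\triangle\alpha_0}+d_S$, and apply (A.5) with $z=2\psi(\rho_*)h$. Since $\rho_1\le\rho_*$, the sum of $e^{-z}$ over pairs $(\alpha,S)$ with $h>0$ is at most $e^{2-\psi(\rho_*)d_{\min}}\to0$. Hence, with probability tending to one, all pairs with $d_{\alpha\cup S}\le M-K$ satisfy
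$$\frac{\|\Pi^*\theta\|^2}{2\kappa}-\xi h\le\sum_{j\in S}d_jT_j(\alpha)\le2\kappa\|\Pi^*\theta\|^2+\xi h, \tag{A.18}$$
where $\xi=C\rho_*$. In the same way, taking $S=\emptyset$ in the choice of $z$,
$$\begin{aligned}\big|\|P_\alpha\varepsilon\|^2-\|P_{\alpha_0}\varepsilon\|^2-d_\alpha+d_{\alpha_0}\big|&\le\xi d_{\alpha\triangle\alpha_0},\\ 2|\langle\varepsilon,r_\alpha\rangle|&\le\|r_\alpha\|^2/2+\xi d_{\alpha\triangle\alpha_0}.\end{aligned} \tag{A.19}$$
We shall choose $u_0$ small, and then $\rho_*$ so that $\xi/u_0^2$ is small.

*The end of a level.* Suppose that no move is possible from $\alpha$ at level $u\ge u_0^2$. Put $k=d_{\alpha_0\setminus\alpha}$ and $f=d_{\alpha\setminus\alpha_0}$. Use (A.18) with $S=\alpha_0\setminus\alpha$, and then with $S=\alpha\setminus\alpha_0$ together with (A.3). This gives
$$\|r_\alpha\|^2\le4\kappa\{uk+\xi(k+f)\},\qquad uf\le2\kappa^2\|r_\alpha\|^2+2\xi(k+f).$$
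Hence
$$f\le Ck,\qquad\|r_\alpha\|^2\le Cuk. \tag{A.20}$$

*The number of moves.* No move is made at the first level. At level $u$, each move lowers
$$\Psi(\alpha)=\mathrm{GIC}_{3u/2}(\alpha)-\mathrm{GIC}_{3u/2}(\alpha_0)$$
by at least $u/2$. By (A.1) and (A.19), $\Psi(\alpha)\ge u(d_\alpha-2K)$. By (A.20) at level $2u$, the initial value of $\Psi$ is at most $CuK$. A move changes the dimension by at most $K$. Induction therefore shows that every visited model has $d_\alpha=O(K)$, so (A.18) and (A.19) remain applicable. It also shows that each level has $O(K)$ moves.

*The output.* Let $\alpha$ be the last model before Step 3, so that (A.20) holds with $u=u_0^2$. Put $k'=d_{\alpha_0\setminus\alpha'}\ge k$ and $f'=d_{\alpha'\setminus\alpha_0}$. In both of the following uses of (A.18), $h\le Ck'$.

For $S=\alpha'\setminus\alpha_0$, we have $\|\Pi^*\theta\|^2\le\|r_{\alpha\cap\alpha_0}\|^2\le Cu_0^2k'$. Thus $f'\le Cu_0k'$.

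For $S=(\alpha\cap\alpha_0)\setminus\alpha'$, we obtain $\|\Pi^*\theta\|^2\le Cu_0k'$. Since $(\alpha\setminus S)\cap\alpha_0\subset\alpha'$, (A.3) gives
$$\|r_{\alpha'}\|^2\le\kappa\|r_{\alpha\setminus S}\|^2=\kappa(\|r_\alpha\|^2+\|\Pi^*\theta\|^2)\le Cu_0k' .$$
By (A.1) and (A.19), the excess loss is at most $(Cu_0-1)k'\le0$ for small $u_0$. If $\alpha'\ne\alpha_0$, then $k'>0$, and $\Delta(\beta)\le\|r_{\alpha'}\|^2/(k'-f')<1$. □

### Appendix A.7 Proof of Theorem 4.1

Let $\rho$, $N$ and $x=d_{\min}\psi(\rho)$ be as in the corresponding linear proof. Put
$$\Lambda=(1+\rho)K,\qquad\nu=\sqrt{K\Lambda/n}.$$
Condition 4 says that $\nu\Lambda=o(x)$. Since $x\le\Lambda$, we also have $\nu\to0$.

*Quadratic approximation.* Let $\tilde X=W^{1/2}X$ and $\varepsilon=W^{-1/2}(y-\mathrm Ey)$. The design $\tilde X$ satisfies Condition 1 with $\kappa/c_0^2$ in place of $\kappa$, and the same replacement is understood in (3.1). In the proof of the upper bounds, all projections refer to $\tilde X$.

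The coordinates of $\varepsilon$ have unit variance, and they are uniformly sub-Gaussian by Condition 3. Thus (A.5) holds. Taking $z=\psi(\rho)d_\alpha+N+x$ shows that the event
$$\Omega=\Big\{\max_{d_\alpha\le2K}\|P_\alpha\varepsilon\|^2\le C\Lambda\Big\}$$
has probability tending to one.

For $u=\tilde X(\gamma-\beta)$, write $\ell(\gamma)-\ell(\beta)=\langle\varepsilon,u\rangle-\mathcal K(u)$. Then $\mathcal K(u)=\log\mathrm Ee^{\langle\varepsilon,u\rangle}$ and $L(\gamma)=2\mathcal K(u)$. Call $u$ *local* if $\gamma-\beta$ is supported on a model of dimension at most $2K$ and $\|u\|^2\le C_1\Lambda$, where $C_1$ is a large constant. For local $u$, boundedness of the covariates gives $\|X(\gamma-\beta)\|_\infty=O(\nu)$. Taylor's formula then gives
$$\mathcal K(u)=\|u\|^2/2+O(\nu\Lambda),\qquad\|\nabla\mathcal K(u)-u\|=O(\nu\sqrt\Lambda). \tag{A.21}$$

*The sharp tail bound.* Let $Q$ project onto a subspace of a model of dimension at most $K$. Let $G'$ be the expectation defining $G_\rho(Q,\varepsilon)$ in (A.6), restricted to $\|U\|^2\le C_1\Lambda$. By (A.21), $\mathrm EG'\le e^{o(x)}$.

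The ratio $G'/G_\rho(Q,\varepsilon)$ is the mass of this ball under a normal law whose second moment is at most $\|Q\varepsilon\|^2+K$. On $\Omega$, this mass is at least $1/2$ if $C_1$ is large. Hence (A.7) holds on $\Omega$ with an extra factor $2e^{o(x)}$. The union bound in Step 2 of Lemma A.2 absorbs this factor. The conclusions of Lemma A.2 therefore hold, with probability tending to one, for the pseudo-response $\tilde X\beta+\varepsilon$.

*Upper bounds.* Consider
$$\Phi(u)=2\mathcal K(u)-2\langle\varepsilon,u\rangle,\qquad\Phi_0(u)=\|u\|^2-2\langle\varepsilon,u\rangle .$$
Up to additive constants, their infima over a model are its deviance and its residual sum of squares for the pseudo-response. On $\Omega$, both functions exceed $\Gamma=(1+a)K$ at local points with $\|u\|^2=C_1\Lambda$. They are convex and vanish at zero, so they also exceed $\Gamma$ farther out along the same rays. At local points they differ by $o(x)$. Thus, for every model with $d_\alpha\le K$, the two penalized infima differ by $o(x)$ after truncation from above at $\Gamma$.

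The penalized infimum of $\Phi$ is at most $\Gamma$ at $\alpha_0$, and hence at $\hat\alpha$. Since $x\le\rho d_{\min}$, it follows that $\hat\alpha$ satisfies (A.8) for the pseudo-response.

For $\alpha\in\{\hat\alpha,\alpha_0\}$, the minimizer $\hat u$ of $\Phi$ exists and is local. Let $\hat u_0$ minimize $\Phi_0$ over the same model. The score equations give
$$\hat u-\hat u_0=P_\alpha\{\hat u-\nabla\mathcal K(\hat u)\}.$$
By (A.21), $2\mathcal K(\hat u)=\|\hat u_0\|^2+o(x)$. This error is absorbed in (A.11) and (A.15). When $\hat\alpha=\alpha_0$, the estimator equals the oracle estimator exactly. The arguments in Appendix A.4 now give all the upper bounds in probability.

*Lower bounds.* Put $w=b''(0)$, and use the priors of Appendix A.5 for $\theta=\sqrt wX\beta$. They satisfy $\|\theta\|^2=O(\Lambda)$, so all true linear predictors lie in an interval $[-C\nu,C\nu]$. On this interval $b''=w(1+O(\nu))$. In particular, the priors are supported on $\Theta_s$ for large $n$.

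Truncating the estimated linear predictors to this interval can only reduce the loss. If $\hat\theta$ denotes the truncated vector multiplied by $\sqrt w$, then
$$L(\hat\beta)\ge(1-o(1))\|\hat\theta-\theta\|^2 .$$
The arguments of Appendix A.5 allow $\hat\theta$ to be any vector in $\mathbb R^n$.

In Lemma A.3, take $v=(y-\mu')/\sqrt w$, where $\mu'$ is the mean response when $\theta_l$ is removed. Relative to that law, the log-likelihood ratio for adding a vector $u$ from the prior is
$$\langle v,u\rangle-\|u\|^2/2+o(x).$$
Given $J_l=j$, the variable $\|P_jv\|^2$ has mean $(1+\tau)d_j+o(x)$ and fluctuations of order $o(x)+O_p(\sqrt{(1+\tau)d_j})$. Since $x\le i+1$, Lemma A.3 remains valid.

In the case $\rho_s<1$, use the same expansion around $\beta=0$. It shows that the posterior density is within a factor $e^{o(D)}$ of the conditioned normal density used in Appendix A.5, with $y$ replaced by $v=(y-b'(0)\mathbf 1)/\sqrt w$. We still have $\|P_\alpha v\|^2=(1+\tau+o_p(1))D$. The bound $2e^{-cD}$ therefore becomes $e^{-cD+o(D)}$, which tends to zero. This completes the proof. □
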